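\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nS}[1]{\|#1\|_{S}}
\newcommand{\nU}[1]{\|#1\|_{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Doff}{D^{\mathrm{off}}}
\newcommand{\Don}{D^{\mathrm{on}}}
\newcommand{\Dlin}{D^{\mathrm{lin}}}
\newcommand{\Qh}{\widehat Q}

\begin{document}
\title{How Well Does an Energy--Duration Curve\\ Describe a Storage Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seen from one bus, a storage network has a natural rating: the energy $Q(T)$
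that it can absorb in $T$ periods. We ask by what factor this curve must be
derated so that the network can follow every charging and discharging request
that respects the derated curve on all time windows. We consider DC power flow,
constant line limits, and lossless storages with symmetric limits.

For radial networks a constant factor suffices. For meshed networks it does not.
Consider networks with at most $n$ buses whose ratio of total capacity to $Q(1)$
is at most $\rho$. For $n\ge\log^2(2\rho)$ we prove that the worst-case factor is
of order $\sqrt{\log(2\rho)\,\log\min\{n,2\rho\}}$. The upper bound is attained
by an explicit nonlinear online algorithm, and the lower bound holds even if the
whole request is known in advance. When $\rho$ is unrestricted, the worst-case
factor lies between the orders $\sqrt n$ and $\sqrt{n\log n}$, whereas for linear
dispatch rules it is of order $n$. The same bounds describe how well a network
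can be replaced by a bank of batteries on one bus.
\end{abstract}

\section{Introduction}
Storage that is spread over an electric network is often operated as one
resource. An aggregator accepts a charging or discharging request at a single
bus and divides it among the devices, within the limits of the lines. Whoever
issues the requests needs a short description of what will be accepted.

Qin, Chow, Yang and Rajagopal \cite{QCYR} model such systems as generalized
storages coupled by DC power flow. They give an online controller whose
sub-optimality bound does not involve the topology or the line capacities. Their
model suggests a structural question: seen from one bus, is a network of
storages anything more than a few storages in parallel? For circuits of
inductors and capacitors the answer is no. By Foster's theorem \cite{Foster},
one function describes such a circuit at a pair of terminals, and a parallel
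connection of simple branches realizes that function. For storage, the obvious
candidate function is the \emph{energy--duration curve} $Q(T)$, the largest
energy that the network can absorb in $T$ periods. This paper studies how much
the curve leaves out.

Earlier work on aggregation falls into two groups. The first seeks exact
descriptions. For devices on one bus that only discharge, Evans, Tindemans and
Angeli \cite{ETA} show that a single curve, a Legendre transform of $Q$, decides
feasibility. This is the closest precedent for our question. For lossless
devices that also recharge, the feasible set is a generalized polymatroid
\cite{MLA}, and a feeder limit can be included \cite{feeder}. These results do
not cover Kirchhoff's voltage law.

The second group seeks tractable approximations. Examples are virtual batteries
\cite{Hao,EA}, scaled copies of a fixed polytope with affine disaggregation
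\cite{Zhao}, and numerically constructed inner sets that allow coupling
constraints \cite{ZDC}. These methods certify feasibility for a given system. We
know of no result that determines how much flexibility a curve, or a bank of
batteries, must give up on a meshed network.

We measure the loss by the factor by which $Q$ must be derated. The setting is a
network of lossless storages with symmetric limits, with $n$ buses and duration
$\rho=Q(\infty)/Q(1)$. Put $L=\min\{n,\log(2\rho)\}$. There are three
contributions. First, we give an online algorithm with factor
$O(\sqrt{L\min\{L,\log n\}})$. It needs no forecast and no statistical model.
Second, we construct DC networks on which no rule, even a clairvoyant one, has a
factor of smaller order than $\sqrt{L\min\{L,\log(2n/L)\}}$. The two bounds match
when $n\ge\log^2(2\rho)$, and they never differ by more than $O(\sqrt{\log n})$.
Since radial networks need only a constant, the loss is caused by loops. Third,
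we show that the worst-case factor for linear rules is of order $L$. Nonlinear
dispatch can therefore save almost a square root.

Several of our tools are borrowed. The choice of time scales and the splitting
of a request among them are standard in real interpolation \cite{BK}. They give
the upper bound for linear rules and, with Fujishige's lexicographically optimal
base \cite{Fujishige}, the bound for radial networks. We regard those two bounds
as background. Adding each scale tangentially to a sphere is an idea from
Uchiyama's constructive Fefferman--Stein decomposition \cite{Uchiyama}. Bourgain
and Brezis \cite{BB} use a nonlinear approximation followed by iteration to solve
an equation that has no bounded linear solution operator, and we follow the same
plan. Here the construction must be causal, and it must bound a trajectory and
its increments in two unrelated norms. Large gaps for affine policies are also
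known in two-stage robust optimization \cite{BG}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the
algorithm and the results. Section~\ref{sec:analysis} analyzes the algorithm,
Section~\ref{sec:lower} constructs the worst-case networks, and
Section~\ref{sec:end} lists open problems. Detailed proofs are in the
appendices. Throughout, $\log$ has base two, and $c$ and $C$ denote positive
absolute constants.

\section{Problem Formulation}\label{sec:model}

\subsection{Generalized Storage Models}
Time is slotted, and all quantities are in energy units. Storage $v$ has
\emph{operation} $u_v(t)$ in period $t\ge1$ and \emph{level} $s_v(t)$ at the end
of that period. We use the generalized battery model of \cite{QCYR,Hao}:
\begin{equation}\label{eq:storage}
s_v(t)=\lambda_v s_v(t-1)+u_v(t),\qquad |s_v(t)|\le S_v,\qquad
|u_v(t)|\le U_v,\qquad s_v(0)=0 .
\end{equation}
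Here $S_v,U_v>0$ and $\lambda_v\in(0,1]$. There is no conversion loss, so the
storage draws exactly $u_v(t)$ from its bus. The next assumption is in force
everywhere except in Corollary~\ref{cor:leak}.

\begin{assumption}[No Dissipation]\label{as:ideal}
$\lambda_v=1$ for every storage $v$.
\end{assumption}

An ideal battery with equal charging and discharging limits that starts half
full fits this model, with its level measured from the midpoint.

\subsection{Network Models}
The network is a connected simple graph on $n\ge2$ buses. Every line $e$ has a
positive admittance and a positive capacity $F_e$. There are $d\ge1$ storages, at
most one per bus. One bus is the \emph{port}. The only external injection is the
amount $w(t)=\sum_v u_v(t)$ that enters there.

As in \cite{QCYR}, the flow vector $f$ obeys the voltage law $Kf=0$, where $K$
has one row for each independent loop. Together with conservation of energy, this
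makes $f=f(u)$ a linear function of $u\in\real^d$. We require $|f_e|\le F_e$.
Define
\begin{equation}\label{eq:norms}
\nS{s}=\max_v\frac{|s_v|}{S_v},\qquad
\nU{u}=\max\Big\{\max_v\frac{|u_v|}{U_v},\ \max_e\frac{|f_e(u)|}{F_e}\Big\},\qquad
\phi(s)=\sum_v s_v .
\end{equation}
All sequences vanish for $t\le0$, and $\nabla h(t)=h(t)-h(t-1)$. A trajectory $s$
is \emph{feasible} if $\nS{s(t)}\le1$ and $\nU{\nabla s(t)}\le1$ for all $t$. A
\emph{request} is a real sequence $w$, with cumulative sum
$W(t)=\sum_{t'\le t}w(t')$. The trajectory \emph{delivers} $w$ if
$\phi(s(t))=W(t)$ for all $t$. A request is \emph{deliverable} if a feasible
trajectory delivers it.

More generally, a \emph{system} consists of two norms $\nS{\cdot}$, $\nU{\cdot}$
and a nonzero linear functional $\phi$ on $\real^d$. It has \emph{size} $m$ if
each norm is the maximum of the absolute values of at most $m$ linear
functionals. A network is a system with $d\le n$ and $m\le n^2$.

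\subsection{The Energy--Duration Curve}
Since charging at a constant rate is optimal, the largest energy that can be
absorbed in the first $T$ periods is
\begin{equation}\label{eq:Q}
Q(T)=\max\{\phi(z):\nS z\le1,\ \nU z\le T\}.
\end{equation}
The function $Q$ is concave, nondecreasing and eventually constant, and $Q(0)=0$.
The \emph{duration} of the system is $Q(\infty)/Q(1)$.

\begin{example}[Bank]
A \emph{bank} is a set of storages connected to the port by a star of lines whose
limits never bind. Its curve is $Q(T)=\sum_v\min\{S_v,U_vT\}$.
\end{example}

Call a request \emph{admissible} if
\begin{equation}\label{eq:adm}
|W(t)-W(t-T)|\le Q(T)\qquad\text{for all integers $t$ and $T\ge1$.}
\end{equation}
If $w$ is deliverable, then $w/2$ is admissible, because $(s(t)-s(t-T))/2$ is
feasible in \eqref{eq:Q}. Our subject is the converse.

\begin{definition}[Derating Factors]
A \emph{rule with factor $D$} assigns to each admissible $w$ a feasible
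trajectory that delivers $w/D$. It is \emph{online} if $s(t)$ depends only on
$w(1),\dots,w(t)$. It is \emph{linear} if it is the restriction of a linear map.
The infima of $D$ over all rules, over online rules, and over online linear rules
are denoted by $\Doff\le\Don\le\Dlin$.
\end{definition}

The request $(Q(1),0,0,\dots)$ shows that $\Doff\ge1$. Affine rules do no better
than linear ones, because the odd part of a rule is a rule with the same factor.

\section{Online Algorithm and Performance Guarantees}\label{sec:main}
Algorithm~\ref{alg} splits the request into $N$ time scales and adds them to the
dispatch from the slowest to the fastest. Plain addition could increase each norm
by a constant per scale. The algorithm bends each addition so that a norm of size
$\Gamma$ grows by only $O(\log n/\Gamma)$. The bending causes a small error at
the port, which further passes remove. The formulas cited in the algorithm are
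given in Section~\ref{sec:analysis}.

\begin{algorithm}[htbp]
\caption{Online Multiscale Dispatch}\label{alg}
\begin{algorithmic}
\item[\textbf{Input:}] A system of size $m$.
\item[\textbf{Offline-Phase:}] Put $R=1000$ and $r=\max\{2,\log m\}$. Replace both
norms by their $\ell_r$ versions (Section~\ref{sec:feas}). For the new norms,
compute the $N$ time scales and the directions $z_k$ (Section~\ref{sec:scales}).
Put $\Gamma=\sqrt{rN}$ and $\Theta=118\min\{N,\Gamma\}$. Put
$I=\lceil\log N\rceil$ if $N\ge r$, and $I=0$ otherwise.
\item[\textbf{Online-Phase:}]
\For{each period $t$}
  \State Observe $w(t)$ and set $W^{(0)}(t)=W(t)/(4R)$.
  \For{$i=0,\dots,I-1$}
    \State Split $W^{(i)}$ by \eqref{eq:split}, run the sweep \eqref{eq:sweep},
    and set $X^{(i)}(t)=X_1(t)$.
    \State Set $W^{(i+1)}(t)=2\big(W^{(i)}(t)-\phi(X^{(i)}(t))\big)$.
  \EndFor
  \State Split $W^{(I)}$ by \eqref{eq:split} and set $X^{(I)}(t)=\sum_k y_k(t)z_k$.
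  \State Move the storages to the levels
  $s(t)=\Theta^{-1}\sum_{i=0}^I2^{-i}X^{(i)}(t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\Doff(n,\rho)$, $\Don(n,\rho)$ and $\Dlin(n,\rho)$ be the suprema of the
three factors over the networks of Section~\ref{sec:model} with at most $n$ buses
and duration at most $\rho$.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\rho\ge1$ and $L=\min\{n,\log(2\rho)\}$. Under
Assumption~\ref{as:ideal},
\begin{equation}\label{eq:main}
c\sqrt{L\min\{L,\log(2n/L)\}}\ \le\ \Doff(n,\rho)\ \le\ \Don(n,\rho)\ \le\
C\sqrt{L\min\{L,\log n\}},
\end{equation}
and Algorithm~\ref{alg} attains the upper bound. Moreover,
\begin{equation}\label{eq:lin}
cL\ \le\ \Dlin(n,\rho)\ \le\ CL .
\end{equation}
The lower bound in \eqref{eq:lin} also holds for linear rules that are not online.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:analysis} and the lower bounds in
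Section~\ref{sec:lower}.

\begin{remark}[Regimes]
If $n\ge\log^2(2\rho)$, then $\log(2n/L)\ge\frac12\log n$, and both sides of
\eqref{eq:main} have order $\sqrt{\log(2\rho)\log\min\{n,2\rho\}}$. In this range
a perfect forecast does not change the order of the worst case. If $n$ is
unrestricted, the order is $\log(2\rho)$. If $\rho$ is unrestricted, online rules
need between $c\sqrt n$ and $C\sqrt{n\log n}$, and linear rules need order $n$.
\end{remark}

Without loops, neither $n$ nor $\rho$ matters.

\begin{proposition}[Radial Networks]\label{prop:tree}
If the network is a tree, then $\Dlin\le C$.
\end{proposition}

The derating factors also answer the question about parallel equivalents.

\begin{corollary}[Equivalent Bank]\label{cor:bank}
Consider a network with $n$ buses and duration $\rho$, and let $D>\Don$.
\begin{enumerate}
\item There is a bank of at most $CL$ storages with the following properties. If
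the network can deliver $w$, the bank can deliver $w/C$ online. If the bank can
deliver $w$, the network can deliver $w/(6D)$ online.
\item Take any bank whose deliverable requests are all deliverable by the
network. If the bank can deliver $w/\gamma$ whenever the network can deliver $w$,
then $\gamma\ge c\Doff$.
\end{enumerate}
\end{corollary}

\begin{remark}[Value of Storage]
Suppose the stage cost $g_t$ is a random convex function of $w(t)$, as in
balancing or arbitrage at the port. For $\gamma\ge1$, convexity gives
$g_t(0)-g_t(w/\gamma)\ge(g_t(0)-g_t(w))/\gamma$. So for any disturbance process,
the operational value of the network, in the sense of \cite{QCYR}, is between
$1/(6D)$ and $C$ times that of the bank in part~1.
\end{remark}

On a finite horizon the upper bound tolerates arbitrary dissipation.

\begin{corollary}[Dissipation]\label{cor:leak}
Allow any $\lambda_v\in(0,1]$ in \eqref{eq:storage}, and consider requests on $H$
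periods. For $T\le H$, let $Q(T)$ be the largest energy that can be absorbed in
the first $T$ periods, and impose \eqref{eq:adm} on windows inside the horizon.
If $w$ is deliverable, then $w/6$ is admissible. Conversely, there is an online
rule with factor $C\sqrt{L_H\min\{L_H,\log n\}}$, where
$L_H=\min\{n,\log(2H)\}$.
\end{corollary}

The proposition and the two corollaries are proved in Appendix~\ref{app:cor}.

\section{Analysis of the Online Algorithm}\label{sec:analysis}

\subsection{Time Scales}\label{sec:scales}
This subsection applies to any system. Let $R=1000$ and $T_1=1$. Given $T_k$, let
$T_{k+1}$ be the least positive integer $T$ such that
\begin{equation}\label{eq:next}
Q(T)\ge R\,Q(T_k)\qquad\text{and}\qquad \frac{Q(T)}{T}\le\frac{Q(T_k)}{R\,T_k}.
\end{equation}
If there is none, stop and put $N=k$. Scale $k$ has energy $E_k=Q(T_k)$ and power
$P_k=E_k/T_k$, so that
\begin{equation}\label{eq:sep}
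E_{k+1}\ge RE_k,\qquad P_{k+1}\le P_k/R,\qquad T_{k+1}\ge R^2T_k .
\end{equation}
Dividing a maximizer for $Q(T_k)$ by $T_k$ gives a direction $z_k$ with
\begin{equation}\label{eq:z}
\phi(z_k)=P_k,\qquad \nU{z_k}\le1,\qquad \nS{z_k}\le1/T_k .
\end{equation}
Let $\Qh(T)=\max_k\min\{E_k,P_kT\}$.

\begin{lemma}[Time Scales]\label{lem:scales}
For a system of dimension $d$ and duration $\rho$, we have
$N\le\min\{2d+2,\,1+\log\rho\}$. For all integers $T\ge1$,
\[
\Qh(T)\le Q(T)\le2R\,\Qh(T),\qquad \sum_k\min\{E_k,P_kT\}\le3\Qh(T).
\]
\end{lemma}
\begin{proof}
The bound by $d$ holds because alternate directions $z_k$ are linearly
independent. The details are in Appendix~\ref{app:curve}.
\end{proof}

Call $W$ \emph{normalized} if it satisfies \eqref{eq:adm} with $\Qh$ in place of
$Q$. Let $M_\tau h(t)=\tau^{-1}\sum_{i=0}^{\tau-1}h(t-i)$ be the backward moving
average. Put $\tau_1=1$ and $\tau_k=\lfloor E_{k-1}/P_k\rfloor$ for $k\ge2$. By
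\eqref{eq:sep},
\begin{equation}\label{eq:tau}
\tau_k\le T_k,\qquad \tau_{k+1}\ge RT_k .
\end{equation}
We split $W$ by
\begin{equation}\label{eq:split}
W_k=M_{\tau_k}M_{\tau_k}W\quad(k\le N),\qquad W_{N+1}=0,\qquad
y_k=(W_k-W_{k+1})/P_k .
\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
If $W$ is normalized, then $W=\sum_kP_ky_k$, and at all times
\[
|y_k|\le4T_k,\qquad|\nabla y_k|\le4,\qquad|\nabla^2y_k|\le8/\tau_k .
\]
\end{lemma}
\begin{proof}
Apply the normalization on windows of length at most $\tau_k$; see
Appendix~\ref{app:curve}.
\end{proof}

By \eqref{eq:z}, the trajectory $X=\sum_ky_kz_k$ therefore satisfies
\begin{equation}\label{eq:linear}
\phi(X)=W,\qquad \nS X\le4N,\qquad \nU{\nabla X}\le4N .
\end{equation}
It depends on $W$ linearly and causally. Hence $\Dlin\le8RN$, which is the upper
bound in \eqref{eq:lin}.

\subsection{Feasibility}\label{sec:feas}
Consider a system of size $m$, and let $r=\max\{2,\log m\}$. Replace each norm
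$\max_i|\ell_i(x)|$ by $(\sum_i|\ell_i(x)|^r)^{1/r}$. This increases it by a
factor between $1$ and $2$. So the curve shrinks by at most a factor $2$, the
duration at most doubles, and feasibility for the new norms implies feasibility
for the old ones. In the rest of this section and in Appendix~\ref{app:sweep},
the norms and the time scales are the new ones.

For either norm, the Lyapunov function $\frac12\|x\|^2$ has a gradient $J(x)$,
written $J_S$ or $J_U$. It is homogeneous of degree one, with $\|J(x)\|_*=\|x\|$
and $\ip{J(x)}{x}=\|x\|^2$. By H\"older's inequality, the Hessian at $x\ne0$ lies
between $0$ and $(r-1)\|\cdot\|^2$ as a quadratic form. Therefore
\begin{equation}\label{eq:smooth}
\|J(x)-J(x')\|_*\le(r-1)\|x-x'\|,\qquad
\|x+h\|^2\le\|x\|^2+2\ip{J(x)}{h}+r\|h\|^2 .
\end{equation}

Two corrections suppress the first-order term in \eqref{eq:smooth}. Let
$\Gamma=\sqrt{rN}$, let $\operatorname{clip}$ be the projection onto $[-1,1]$, and
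put
\[
\kappa_k(x)=4\operatorname{clip}\Big(\frac{\ip{J_S(x)}{T_kz_k}}{r}\Big),\qquad
\nu(a)=\frac{a}{\max\{\nU a,\Gamma\}},\qquad
g_k(a)=\ip{J_U(\nu(a))}{z_k}\,\nu(a).
\]
The offset $\kappa_k$ moves the range of scale $k$ to the side on which it lowers
the level norm. The vector $g_k$ speeds up or slows down the operation $a$ of the
slower scales, so that
\begin{equation}\label{eq:tangent}
\ip{J_U(a)}{z_k-g_k(a)}=0\qquad\text{whenever }\nU a\ge\Gamma .
\end{equation}
The \emph{sweep} starts from $X_{N+1}=0$ and sets, for $k=N,\dots,1$,
\begin{equation}\label{eq:sweep}
\begin{aligned}
\bar\kappa_k&=M_{T_k}[\kappa_k(X_{k+1})], &\qquad
\bar g_k&=M_{T_k}[g_k(\nabla X_{k+1})],\\
\xi_k&=y_k-T_k\bar\kappa_k, &
X_k&=X_{k+1}+\xi_k\,(z_k-\bar g_k).
\end{aligned}
\end{equation}
All these sequences vanish for $t\le0$ and depend causally on $W$.

\begin{theorem}[Feasibility]\label{thm:feas}
If $N\ge r$ and $W$ is normalized, then $\nS{X_1}\le58\Gamma$ and
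$\nU{\nabla X_1}\le58\Gamma$ at all times.
\end{theorem}
\begin{proof}
We bound the drift of each norm from one scale to the next. Once a norm exceeds
$\Gamma$, a further scale adds only $O(r/\Gamma)$ to it. The estimates are in
Appendix~\ref{app:sweep}.
\end{proof}

\subsection{Performance}
The corrections change what is delivered at the port, but only slightly.

\begin{lemma}[Residual]\label{lem:res}
If $N\ge r$ and $W$ is normalized, then $2(W-\phi(X_1))$ is normalized.
\end{lemma}
\begin{proof}
The offset of scale $k$ is small for scale $k+1$, and the change of speed is
small for scale $k$. See Appendix~\ref{app:sweep}.
\end{proof}

\begin{theorem}[Performance]\label{thm:perf}
For a system of dimension $d$, size $m$ and duration $\rho$, Algorithm~\ref{alg}
is an online rule with factor $472R\min\{N,\sqrt{rN}\}$, where
$r=\max\{2,\log m\}$ and $N\le\min\{2d+2,\,2+\log\rho\}$.
\end{theorem}
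\begin{proof}
Let $w$ be admissible for the original curve. By Lemma~\ref{lem:scales}, and
because smoothing costs a factor at most $2$, the sequence $W^{(0)}=W/(4R)$ is
normalized and $N$ is bounded as stated. By Lemma~\ref{lem:res}, every $W^{(i)}$
is normalized. Put $X=\sum_{i\le I}2^{-i}X^{(i)}$. Telescoping and
\eqref{eq:linear} give $\phi(X)=W^{(0)}$.

If $N<r$, then $I=0$, and $\nS X$ and $\nU{\nabla X}$ are at most $4N\le\Theta$.
If $N\ge r$, then $2\le\Gamma\le N$, and Theorem~\ref{thm:feas} bounds both by
$116\Gamma+2^{-I}\cdot4N\le118\Gamma=\Theta$. In either case $s=X/\Theta$ is
feasible and delivers $w/(4R\Theta)$.
\end{proof}

Taking $d\le n$ and $m\le n^2$ gives the upper bound in \eqref{eq:main}.

\section{Worst-Case Networks}\label{sec:lower}
The voltage law allows a weak line to limit a signed combination of operations at
distant buses. As a result, any symmetric polytope can be approximately imposed.

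\begin{lemma}[Realization]\label{lem:real}
Let $\mathcal P=\{u\in\real^d:|\ip{c_i}{u}|\le1,\ i=1,\dots,q\}$ be bounded. There
is a network with $d$ storages and $1+d+2q$ buses such that
$\frac12\mathcal P\subseteq\{u:\nU u\le1\}\subseteq\mathcal P$.
\end{lemma}
\begin{proof}
Each constraint is enforced by one line between two added buses. See
Appendix~\ref{app:lower}.
\end{proof}

We use the lemma to make $N$ storages of different durations compete for both
power and energy. Each can run at nearly full strength alone, so the competition
barely affects $Q$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\Sigma\subseteq\{-1,1\}^N$ satisfy
$\|a\|_1\le\Lambda\max_{\sigma\in\Sigma}|\ip\sigma a|$ for all $a\in\real^N$. There
is a network with at most $7|\Sigma|$ buses and duration at most $2^{N+4}$ for
which $\Doff\ge N/(512\Lambda)$. If $\Sigma$ is the set of rows of a Hadamard
matrix, then every linear rule for this network has factor at least $N/512$.
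\end{theorem}
\begin{proof}
The network is tested with a sum of $N$ sinusoids, one for each duration. See
Appendix~\ref{app:lower}.
\end{proof}

Suitable sets $\Sigma$ are known from the theory of random polytopes
\cite{LPRT}. Appendix~\ref{app:lower} includes a short proof of the form we need.

\begin{lemma}[Sign Patterns]\label{lem:signs}
There is an absolute constant $C_0\ge2$ with the following property. For all
integers $1\le b\le N$, some $\Sigma$ with $|\Sigma|\le NC_0^b$ satisfies the
hypothesis of Theorem~\ref{thm:lower} with $\Lambda=3\sqrt{N/b}$.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Every factor is at least $1$, so we may assume $L\ge14C_0$. Put
\[
N=\Big\lfloor\frac{L}{14C_0}\Big\rfloor,\qquad
b=\min\Big\{N,\Big\lfloor\frac{\log(n/(7N))}{\log C_0}\Big\rfloor\Big\}.
\]
Since $n/(7N)\ge C_0\cdot2n/L$, we have $b\ge1$ and
$b\ge c\min\{L,\log(2n/L)\}$. Also $7NC_0^b\le n$ and $N+4\le L-1\le\log\rho$.
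Theorem~\ref{thm:lower} and Lemma~\ref{lem:signs} give
$\Doff(n,\rho)\ge\sqrt{Nb}/1536$, which is the lower bound in \eqref{eq:main}. For
\eqref{eq:lin}, let $N$ be the largest power of two not exceeding $L/7$, and use
a Hadamard matrix of order $N$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}
For lossless symmetric storages seen from one bus, the energy--duration curve
describes a radial network up to a constant factor. A meshed network can differ
from every bank of batteries by an unbounded factor. We have determined the
worst-case order of that factor when $n\ge\log^2(2\rho)$, and an online rule
attains it.

Several questions remain. (i) When $n$ is close to $\log\rho$ or smaller, our
bounds differ by up to $\sqrt{\log n}$. We do not know whether a factor
$O(\sqrt n)$ always suffices. (ii) The results concern orders of growth. The
constants are large, and the worst-case networks have widely spread admittances
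and capacities, so the bounds are not estimates for a typical grid. (iii) A bound
that depends only on the number of rows of $K$ would be useful for weakly meshed
networks. (iv) Conversion losses, asymmetric limits, time-varying line limits
and several ports are not treated here.

\appendix

\section{Structural Properties of the Curve}\label{app:curve}
Since $\nabla M_\tau h(t)=(h(t)-h(t-\tau))/\tau$ and $M_\tau$ commutes with
$\nabla$, the following hold for any seminorm, with suprema over time on the
right:
\begin{equation}\label{eq:avg}
\begin{aligned}
|M_\tau h|&\le\sup|h|, &\qquad
|\nabla M_\tau h|&\le\min\{\sup|\nabla h|,\ 2\sup|h|/\tau\},\\
|M_\tau h-h|&\le\tau\sup|\nabla h|, &
|\nabla^2M_\tau h|&\le2\sup|\nabla h|/\tau .
\end{aligned}
\end{equation}

\noindent{\bf Proof of Lemma~\ref{lem:scales}.}
Concavity and monotonicity of $Q$ give $\Qh\le Q$. In the sum
$\sum_k\min\{E_k,P_kT\}$, the terms with $T_k\le T$ equal $E_k$ and the others
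equal $P_kT$. By \eqref{eq:sep}, each group sums to at most $\frac{R}{R-1}\Qh(T)$.

We next show $Q\le2R\Qh$. The second condition in \eqref{eq:next} holds for all
large $T$, so $Q(\infty)<RE_N$. This settles the case $T\ge T_N$. Let
$T_k\le T<T_{k+1}$. The integer $T'=T_{k+1}-1\ge T$ violates one of the conditions
in \eqref{eq:next}. If it violates the first, then $Q(T)<RE_k\le R\Qh(T)$. If it
violates the second, then $P_{k+1}\ge Q(T')/(2T')\ge P_k/(2R)$, and so
\[
Q(T)\le P_kT\le2RP_{k+1}T\le2R\Qh(T).
\]

The bound $N\le1+\log\rho$ follows from $R^{N-1}Q(1)\le E_N\le Q(\infty)$. For the
bound by $d$, apply convex duality to \eqref{eq:Q}:
\[
Q(T)=\min_\psi\big\{\|\psi\|_{S*}+T\|\phi-\psi\|_{U*}\big\}.
\]
Let $\psi_k$ be a minimizer for $T=T_k$. Then $\|\psi_k\|_{S*}\le E_k$ and
$\|\phi-\psi_k\|_{U*}\le P_k$. Put $\chi_{kj}=\psi_k(z_j)/P_j$. By \eqref{eq:z},
\[
|\chi_{kj}|\le E_k/E_j\le R^{k-j}\quad(j>k),\qquad
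|1-\chi_{kj}|\le P_k/P_j\le R^{j-k}\quad(j<k).
\]
Consider the matrix $(\chi_{i+1,j}-\chi_{i-1,j})$ indexed by even
$i,j\in[2,N-1]$. In each column, its deviations from the identity matrix sum in
absolute value to at most $4/(R-1)<1$. It is therefore invertible, and the
corresponding $z_j$ are linearly independent. Hence
$\lfloor(N-1)/2\rfloor\le d$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:split}.}
The sum telescopes to $W_1=W$. For $2\le k\le N$, the definition of $\tau_k$ gives
$\Qh(\tau_k)\le E_{k-1}\le2P_k\tau_k$. Hence $|W-M_{\tau_k}W|\le E_{k-1}$ and
$|W-W_k|\le2E_{k-1}$. The last bound also holds for $k=1$ with $E_0=0$, and for
$k=N+1$ because $|W|\le E_N$. Thus $|W_k-W_{k+1}|\le4E_k$, that is,
$|y_k|\le4T_k$.

Next, $|\nabla M_{\tau_k}W|\le\Qh(\tau_k)/\tau_k\le2P_k$. This includes $k=1$,
since $\Qh(1)=P_1$. By \eqref{eq:avg}, $|\nabla W_k|\le2P_k$ and
$|\nabla^2W_k|\le4P_k/\tau_k$. Both bounds decrease with $k$, and the claims on
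$\nabla y_k$ and $\nabla^2y_k$ follow. \qed

\section{Proofs for the Online Algorithm}\label{app:sweep}
Assume that $N\ge r$ and that $W$ is normalized. Put $\eta=r/\Gamma$. Then
$\eta\le1$, $N\eta=\Gamma$ and $\Gamma\ge2$.

By \eqref{eq:z} and \eqref{eq:smooth}, $\kappa_k$ is bounded by $4$ and is
$4$-Lipschitz for $\nS\cdot$. The map $\nu$ takes values in the unit ball of
$\nU\cdot$ and is $(2/\Gamma)$-Lipschitz. On that ball,
$\nu\mapsto\ip{J_U(\nu)}{z_k}\nu$ is $r$-Lipschitz. Consequently
\begin{equation}\label{eq:g}
\nU{g_k(a)}\le1,\qquad \nU{g_k(a)-g_k(a')}\le2\eta\nU{a-a'},\qquad
g_k(a)=\alpha a\ \text{ with }|\alpha|\le1/\Gamma .
\end{equation}
We also use the product rules
\begin{align*}
\nabla(\xi h)(t)&=\nabla\xi(t)\,h(t)+\xi(t-1)\,\nabla h(t),\\
\nabla^2(\xi h)(t)&=\nabla^2\xi(t)\,h(t)+2\nabla\xi(t-1)\,\nabla h(t)
+\xi(t-2)\,\nabla^2h(t).
\end{align*}

\begin{lemma}[Slow Variation]\label{lem:slow}
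For every $k\le N$, at all times,
\begin{equation}\label{eq:ind}
\nS{\nabla X_k}\le6/T_k,\qquad|\phi(\nabla X_k)|\le6P_k,\qquad
\nU{\nabla^2X_k}\le20/\tau_k .
\end{equation}
\end{lemma}
\begin{proof}
We use downward induction on $k$. Write $a=\nabla X_{k+1}$ and $g=g_k(a)$, and
drop the index $k$ from $\xi$, $\bar\kappa$ and $\bar g$. For $k=N$ the sequences
$a$, $g$, $\bar g$ and $\bar\kappa$ vanish, and the estimates on them below are
trivial. For $k<N$, the inductive hypothesis, \eqref{eq:sep} and \eqref{eq:tau}
give
\begin{equation}\label{eq:a}
T_k\nS a\le6/R^2,\qquad|\phi(a)|\le6P_k/R,\qquad T_k\nU{\nabla a}\le20/R .
\end{equation}
By \eqref{eq:avg} and the Lipschitz bound on $\kappa_k$,
\begin{equation}\label{eq:kappa}
|\bar\kappa|\le4,\qquad|\nabla\bar\kappa|\le24/T_{k+1},\qquad
|\nabla^2\bar\kappa|\le48/(T_kT_{k+1}).
\end{equation}
With Lemma~\ref{lem:split}, this yields
\begin{equation}\label{eq:xi}
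|\xi|\le8T_k,\qquad|\nabla\xi|\le5,\qquad|\nabla^2\xi|\le9/\tau_k .
\end{equation}
The last property in \eqref{eq:g}, together with \eqref{eq:a} and \eqref{eq:avg},
gives
\begin{equation}\label{eq:gS}
T_k\nS{\bar g}\le\frac{6}{R^2\Gamma},\quad
T_k^2\nS{\nabla\bar g}\le\frac{12}{R^2},\quad
|\phi(\bar g)|\le\frac{6P_k}{R},\quad
T_k|\phi(\nabla\bar g)|\le\frac{12P_k}{R}.
\end{equation}
The Lipschitz bound in \eqref{eq:g} gives $T_k\nU{\nabla g}\le40\eta/R$. Hence
\begin{equation}\label{eq:gU}
\nU{\bar g}\le1,\quad
\nU{\bar g-g}\le\frac{40\eta}{R},\quad
T_k\nU{\nabla\bar g}\le\frac{40\eta}{R},\quad
T_k^2\nU{\nabla^2\bar g}\le\frac{80\eta}{R}.
\end{equation}
The first product rule, \eqref{eq:xi} and \eqref{eq:gS} give
\begin{equation}\label{eq:prod}
T_k\nS{\nabla(\xi\bar g)}\le126/R^2,\qquad|\phi(\nabla(\xi\bar g))|\le126P_k/R .
\end{equation}
Now $\nabla X_k=a+(\nabla\xi)z_k-\nabla(\xi\bar g)$, so
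\[
T_k\nS{\nabla X_k}\le5+132/R^2\le6,\qquad
|\phi(\nabla X_k)|\le(5+132/R)P_k\le6P_k .
\]
Finally, apply the second product rule with $h=z_k-\bar g$. Since $\nU h\le2$,
$\eta\le1$ and $\tau_k\le T_k$,
\[
\nU{\nabla^2X_k}\le\frac{20}{RT_k}+\frac{18}{\tau_k}+\frac{400+640}{RT_k}
\le\frac{20}{\tau_k}.\qedhere
\]
\end{proof}

The estimates \eqref{eq:a}--\eqref{eq:prod} are now available at every scale, and
we keep the same notation.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:feas}.}
Fix a time $t$.

\emph{Operations.} By the first product rule,
\[
\nabla X_k=a+(\nabla\xi)(z_k-g)+e,\qquad
e(t)=\nabla\xi(t)\,(g(t)-\bar g(t))-\xi(t-1)\nabla\bar g(t).
\]
By \eqref{eq:xi} and \eqref{eq:gU}, $\nU e\le520\eta/R\le\eta$, and the middle term
has norm at most $10$. If $\nU a<\Gamma$, then $\nU{\nabla X_k}\le\Gamma+11$. If
$\nU a\ge\Gamma$, then \eqref{eq:tangent} and \eqref{eq:smooth} give
\[
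\nU{\nabla X_k}\le\sqrt{\nU a^2+100r}+\eta\le\nU a+51\eta .
\]
By downward induction on $k$,
$\nU{\nabla X_1}\le\Gamma+11+51N\eta=52\Gamma+11\le58\Gamma$.

\emph{Levels.} Put $x=X_{k+1}(t)$ and $h=y_k(t)/T_k\in[-4,4]$. For any time $t'$,
put
\[
\theta(t')=\ip{J_S(X_{k+1}(t'))}{T_kz_k},\qquad
\kappa(t')=4\operatorname{clip}(\theta(t')/r).
\]
Then
\[
(h-\kappa(t'))\,\theta(t')\le4|\theta(t')|\big(1-\min\{1,|\theta(t')|/r\}\big)\le r .
\]
If $0\le t-t'<T_k$, then \eqref{eq:smooth} and \eqref{eq:a} give
$|\theta(t)-\theta(t')|\le r$. Since $|h-\kappa(t')|\le8$, it follows that
$(h-\kappa(t'))\theta(t)\le9r$. Averaging over these $t'$ gives
\[
\ip{J_S(x)}{\xi(t)z_k}=(h-\bar\kappa(t))\,\theta(t)\le9r .
\]
Also $\nS{\xi z_k}\le8$, and $\nS{\xi\bar g}\le48/(R^2\Gamma)\le\eta$ by
\eqref{eq:gS}. If $\nS x<\Gamma$, then $\nS{X_k}\le\Gamma+9$. Otherwise
\eqref{eq:smooth} gives
\[
\nS{X_k}\le\sqrt{\nS x^2+18r+64r}+\eta\le\nS x+42\eta .
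\]
Hence $\nS{X_1}\le\Gamma+9+42N\eta\le58\Gamma$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:res}.}
By \eqref{eq:sweep}, \eqref{eq:z} and Lemma~\ref{lem:split},
\[
W-\phi(X_1)=\sum_{k<N}\big(E_k\bar\kappa_k+\xi_k\phi(\bar g_k)\big).
\]
By \eqref{eq:kappa} and \eqref{eq:sep}, the sequence $E_k\bar\kappa_k$ is bounded
by $4E_{k+1}/R$ and changes by at most $24P_{k+1}/R$ per period. Over $T$ periods
it changes by at most $(24/R)\min\{E_{k+1},P_{k+1}T\}$.

By \eqref{eq:xi}, \eqref{eq:gS} and \eqref{eq:prod}, the sequence
$\xi_k\phi(\bar g_k)$ is bounded by $48E_k/R$ and changes by at most $126P_k/R$
per period. Over $T$ periods it changes by at most $(126/R)\min\{E_k,P_kT\}$.

By Lemma~\ref{lem:scales}, the total change is at most
$(450/R)\Qh(T)\le\Qh(T)/2$. \qed

\section{Proofs for the Worst-Case Networks}\label{app:lower}
\noindent{\bf Proof of Lemma~\ref{lem:real}.}
The condition $Kf=0$ says that each flow equals the admittance of its line times
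a difference of phase angles. Give the port angle zero. Join each of $d$ storage
buses to the port by a line of admittance $1$.

Write $c_i=c_i^+-c_i^-$ for the decomposition into positive and negative parts.
Fix $A>\max_i\|c_i\|_1$ and a small $\delta>0$. For each $i$, add two buses $i^+$
and $i^-$ without storage. Join $i^\pm$ to storage bus $j$ with admittance
$\delta c^\pm_{ij}/A$ whenever this is positive. Join $i^\pm$ to the port with
admittance $\delta(1-\|c_i^\pm\|_1/A)$. Join $i^+$ to $i^-$ with admittance
$\delta^2$.

Divide the balance equations at the added buses by $\delta$. As $\delta\to0$, the
linear system for the angles $\vartheta$ converges to
\[
\vartheta_j=-u_j,\qquad \vartheta_{i^\pm}=\frac1A\sum_jc^\pm_{ij}\vartheta_j ,
\]
which is nonsingular. So the flow from $i^-$ to $i^+$ equals
$\delta^2\ip{c_i^\delta}{u}/A$, where $c_i^\delta\to c_i$. Give this line capacity
$3\delta^2/(4A)$. Since $\max_i|\ip{c_i}{u}|$ is a norm, the set
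$\{u:\max_i|\ip{c_i^\delta}{u}|\le3/4\}$ lies between $\frac12\mathcal P$ and
$\mathcal P$ for small $\delta$. Choose the other line capacities and the ratings
$U_v$ so large that they do not bind on $\mathcal P$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
The hypothesis implies $\Lambda\ge1$ and $|\Sigma|\ge N$. Put $H=4^N$ and
$\varepsilon=2^{-N}/(2\Lambda N|\Sigma|)$.

\emph{The network.} Take main storages $j=1,\dots,N$ with $S_j=2^j$, and auxiliary
storages $\sigma\in\Sigma$ with $S_\sigma=\varepsilon$. Apply
Lemma~\ref{lem:real} to the polytope
\begin{equation}\label{eq:poly}
\Big|\sum_j\sigma_j2^ju_j\Big|\le1,\qquad
\Big|\frac{u_\sigma}{\varepsilon}-\sum_j\sigma_j2^{-j}u_j\Big|\le\frac1H
\qquad(\sigma\in\Sigma).
\end{equation}
On this polytope $\sum_j2^j|u_j|\le\Lambda$ and $|u_\sigma|\le2\varepsilon\Lambda$,
so it is bounded. The network has $1+N+5|\Sigma|\le7|\Sigma|$ buses.

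For a trajectory, put $a_j=2^ju_j$ and $x_j=2^{-j}s_j$. Suppose the trajectory is
$B$ times a feasible one. Then, for $t\le H$ and $\sigma\in\Sigma$,
\begin{equation}\label{eq:cons}
|\ip\sigma{a(t)}|\le B,\qquad|\ip\sigma{x(t)}|\le2B,\qquad
\sum_{\sigma'\in\Sigma}|u_{\sigma'}(t)|\le2^{-N}B/N .
\end{equation}
The middle bound follows by summing the second constraint in \eqref{eq:poly} over
time and using $|s_\sigma|\le\varepsilon B$.

\emph{The curve.} Fix $k$ and $T$. Set $u_k=\frac12\min\{2^{-k},2^k/T\}$, set
$u_j=0$ for $j\ne k$, and set $u_\sigma=\varepsilon\sigma_k2^{-k}u_k$. This
operation lies in half of the polytope and can be held for $T$ periods. It draws
at least $u_k/2$ per period from the port. Hence
\begin{equation}\label{eq:Qlow}
Q(T)\ge\frac14\max_k\min\{2^k,2^{-k}T\}\ge\frac1{16}\sum_k\min\{2^k,2^{-k}T\}.
\end{equation}
In particular $Q(1)\ge1/8$. Since $Q(\infty)\le2^{N+1}$, the duration is at most
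$2^{N+4}$.

\emph{The requests.} Let $p_k(t)=\sin(2\pi t/4^k)$ and $w^{(k)}=2^{-k}p_k$ for
$t\ge1$. The sum of $w^{(k)}$ over $T$ consecutive periods is at most
$\min\{2^k,2^{-k}T\}$ in absolute value. By \eqref{eq:Qlow},
$\frac1{16}\sum_k\zeta_kw^{(k)}$ is admissible for every $\zeta\in[-1,1]^N$. Let
$\mathbb E$ denote the average over $t=1,\dots,H$. Then
$\mathbb E[p_k^2]=\frac12$, and $\mathbb E[p_kp_l]=0$ for $k\ne l$.

Suppose that a trajectory satisfying \eqref{eq:cons} delivers $w$. Multiply
$w=\sum_ju_j+\sum_\sigma u_\sigma$ by $2^kp_k$ and average. In the terms with
$j<k$, sum by parts, using $s_j(0)=0$, $p_k(H)=0$ and
$|\nabla p_k|\le2\pi4^{-k}$. This gives
\begin{equation}\label{eq:test}
\mathbb E[2^kp_kw]\le
\mathbb E\Big[\sum_{j\ge k}2^{k-j}|a_j(t)|+2\pi\sum_{j<k}2^{j-k}|x_j(t-1)|\Big]
+\frac BN .
\end{equation}

\emph{Arbitrary rules.} Take a rule with factor $D$ and put $B=16D$. The request
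$w=\sum_kw^{(k)}$ is delivered by $B$ times a feasible trajectory. For this
request, the left side of \eqref{eq:test} equals $\frac12$ for every $k$. Summing
over $k$ and using \eqref{eq:cons},
\[
\frac N2\le\mathbb E\big[2\|a(t)\|_1+2\pi\|x(t-1)\|_1\big]+B
\le(2+4\pi)\Lambda B+B\le16\Lambda B .
\]
Hence $D\ge N/(512\Lambda)$.

\emph{Linear rules.} Now let the rule be linear. Let $a^{(k)},x^{(k)}$ belong to
$B$ times the trajectory assigned to $w^{(k)}/16$. By linearity, every signed sum
of these $N$ trajectories satisfies \eqref{eq:cons}. Choosing the signs separately
for each $t$, each $\sigma$ and each of the two inequalities gives
\[
\sum_k|\ip\sigma{a^{(k)}(t)}|\le B,\qquad\sum_k|\ip\sigma{x^{(k)}(t)}|\le2B .
\]
For the rows of a Hadamard matrix, every $a\in\real^N$ satisfies
$a_j=N^{-1}\sum_\sigma\sigma_j\ip\sigma a$, and so
$\|a\|_\infty\le N^{-1}\sum_\sigma|\ip\sigma a|$. Averaging over $\sigma$ gives
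$\sum_k\|a^{(k)}(t)\|_\infty\le B$ and $\sum_k\|x^{(k)}(t)\|_\infty\le2B$. Apply
\eqref{eq:test} with index $k$ to the trajectory for $w^{(k)}$, and sum over $k$:
\[
\frac N2\le\sum_k\mathbb E\big[2\|a^{(k)}(t)\|_\infty
+2\pi\|x^{(k)}(t-1)\|_\infty\big]+B\le16B .
\]
Hence $D\ge N/512$. Causality was not used. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:signs}.}
We use the block argument of \cite{MS}. Fix $a$, and let $\sigma$ be uniform on
$\{-1,1\}^N$. Split the coordinates into $b$ blocks of size at most $2N/b$. For a
block $\mathcal I$, the sum $Z=\sum_{j\in\mathcal I}\sigma_ja_j$ is symmetric, with
second moment $\|a_{\mathcal I}\|_2^2$ and fourth moment at most
$3\|a_{\mathcal I}\|_2^4$. By the Paley--Zygmund inequality, with probability at
least $3/32$,
\[
Z\ge\tfrac12\|a_{\mathcal I}\|_2\ge\tfrac13\sqrt{b/N}\,\|a_{\mathcal I}\|_1 .
\]
The blocks are independent. So the half-space
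$\{\sigma:\ip\sigma a\ge\frac13\sqrt{b/N}\,\|a\|_1\}$ has probability at least
$\epsilon=(3/32)^b$.

The $\epsilon$-net theorem \cite{BEHW} states that, for a finitely supported
probability measure on $\real^N$ and $\epsilon\le1/2$, some set of at most
$C(N/\epsilon)\log(1/\epsilon)$ points of the support meets every half-space of
measure at least $\epsilon$. Take such a set as $\Sigma$. \qed

\section{Radial Networks, Banks and Dissipation}\label{app:cor}
In the first two proofs, the time scales are those of the original norms
\eqref{eq:norms}.

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:tree}.}
Regard each rating $U_v$ as the capacity of an extra line that leads only to
storage $v$. Let $\beta>0$ maximize $\sum_vS_v\ln\beta_v$ subject to
$\sum_{v\text{ behind }e}\beta_v\le F_e$ for every line $e$. Every operation with
$|u_v|\le\beta_v$ for all $v$ satisfies $\nU u\le1$.

By the optimality conditions, $h_v=S_v/\beta_v$ is the sum of nonnegative
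multipliers along the path from the port to $v$, and only saturated lines have
positive multipliers. Fix $T$, and on each path take the first line at which the
running sum exceeds $T$. These lines are saturated, and the sets of storages
behind them partition $\{v:h_v>T\}$. Those storages can therefore absorb at most
$T\sum_{h_v>T}\beta_v$ in $T$ periods. It follows that
$Q(T)=\sum_v\min\{S_v,\beta_vT\}$.

Put $T_0=0$ and $T_{N+1}=\infty$. Let $z_k'$ have entry $\min\{S_v/T_k,\beta_v\}$
if $T_{k-1}<h_v\le T_{k+1}$, and entry zero otherwise. The omitted entries total
at most $E_{k-1}/T_k+P_{k+1}\le2P_k/R$, where $E_0=P_{N+1}=0$. So multiplying
$z_k'$ by a factor of at most $2$ makes $\phi(z_k')=P_k$. Each storage appears in
at most two of the $z_k'$. For normalized $W$, Lemma~\ref{lem:split} shows that
$X=\sum_ky_kz_k'$ satisfies $\phi(X)=W$, $|X_v|\le16S_v$ and
$|\nabla X_v|\le16\beta_v$. Hence $\Dlin\le32R$. \qed

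\medskip
\noindent{\bf Proof of Corollary~\ref{cor:bank}.}
For part~1, take the bank of $N$ storages with level limits $E_k$ and ratings
$P_k$. If the network can deliver $w$, then $W/(4R)$ is normalized. Splitting this
sequence and using the levels $P_ky_k/4$ delivers $w/(16R)$ online. If the bank
can deliver $w$, then over $T$ periods $W$ changes by at most
$2\sum_k\min\{E_k,P_kT\}\le6Q(T)$. So $w/6$ is admissible for the network.

For part~2, the curve of the given bank is at least $Q/\gamma$ at every integer
$T$. If $w$ is admissible for the network, then $w/\gamma$ is admissible for the
bank. A bank is a tree, so by the previous proof it delivers $w/(32R\gamma)$, and
then so does the network. Hence $\Doff\le32R\gamma$. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:leak}.}
Consider pairs $(x,y)\in\real^d\times\real^d$ with $y_v=0$ whenever
$\lambda_v=1$. Define a system on them by $\phi'(x,y)=\phi(x+y)$ and
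\[
\|(x,y)\|_{U'}=\max\Big\{\nU{x+y},\ \max_{\lambda_v<1}
\frac{|y_v|}{(1-\lambda_v)S_v}\Big\},\qquad
\|(x,y)\|_{S'}=\max\Big\{\nS x,\ \frac{\|(x,y)\|_{U'}}{H}\Big\}.
\]
It has dimension at most $2n$ and size at most $2n^2$. Its curve $Q'$ is constant
beyond $H$, so its duration is at most $H$.

A feasible trajectory of the dissipative network gives a feasible trajectory of
this system up to time $H$, with the same request. Indeed, take $x=s$ and
$\nabla y_v(t)=(1-\lambda_v)s_v(t-1)$.

Conversely, given a feasible $(x,y)$, operate the network with
$u=\nabla(x+y)/3$. Then $\nU u\le1$, and
\[
3s_v(t)=x_v(t)-(1-\lambda_v)\sum_{i\ge1}\lambda_v^{i-1}x_v(t-i)
+\sum_{i\ge0}\lambda_v^i\,\nabla y_v(t-i).
\]
Each of the three terms is at most $S_v$ in absolute value. So the network
delivers one third of the request, causally.

Thus $Q\le Q'\le3Q$ on $\{1,\dots,H\}$. A request deliverable by the network has
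window sums at most $2Q'\le6Q$. A request admissible for $Q$, extended by zero, is
admissible for $Q'$. Applying Theorem~\ref{thm:perf} to the new system gives the
online rule. \qed

\end{document}
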